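# Minimax B-Robustness of Multiclass Boosting Losses in the Logistic Model

Claude

*Autonomous unpublished manuscript*

**For two labels, MadaBoost is the most B-robust U-loss in the logistic model. We determine how much of this optimality survives with K labels. We consider all continuously differentiable losses that are consistent for the logistic model, set-valued weak classifiers, and outliers at which the scores and classifier outputs are arbitrary. A loss is rated by the largest ratio, over models, of its gross error sensitivity to that of the best loss for the same model. The likelihood has ratio 2, while the best empirical U-loss has ratio K − 1. When one weak classifier is fitted, the optimal ratio is exactly 2 − 2/K for even K. When two or more are fitted jointly and influence is measured in the ℓ₁ norm, the optimal ratio is 2 − exp(−Θ(K)). The lower bound requires neither convexity nor symmetry, and the upper bound is achieved by a convex loss.**

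## 1 Introduction

AdaBoost (Freund & Schapire, 1997) fits a logistic model by minimizing an exponential loss (Friedman, Hastie, & Tibshirani, 2000). Many other losses fit the same model, and they react differently to outliers. Murata, Takenouchi, Kanamori, and Eguchi (2004) organized such methods into the U-Boost family and compared them by the gross error sensitivity (Hampel, Ronchetti, Rousseeuw, & Stahel, 1986). Their theorem 7 says that, for two labels, the loss of MadaBoost (Domingo & Watanabe, 2000) is the most B-robust logistic-consistent U-loss, whatever the true distribution. U-Boost itself is defined for any number of labels, which raises the question of whether the theorem has a multiclass counterpart.

The closest earlier work falls into three groups:

- **Binary losses.** Kanamori, Takenouchi, Eguchi, and Murata (2007) constructed most B-robust losses for binary models other than the logistic one.
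- **Particular multiclass families.** Takenouchi, Eguchi, Murata, and Kanamori (2008) treated mislabeling, and Kanamori (2010) extended the robust binary loss within a class of deformed log-likelihoods. Consistent pairwise losses appear in Titsias (2016) and Tan and Zhang (2020).
- **Estimating equations.** Künsch, Stefanski, and Carroll (1989) gave optimal bounded-influence estimators for generalized linear models. These depend on the design, whereas a boosting loss is fixed before the weak classifiers are known.

To our knowledge, none of this work bounds what can be achieved by all multiclass losses. We give such bounds, both for one step of the sequential procedure of Murata et al. and for their parallel procedure, which fits several weak classifiers jointly. The main result concerns the parallel procedure: the best possible worst-case gain over the likelihood is positive but exponentially small in the number of labels.

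Section 2 sets up the problem. Section 3 converts it into a comparison of quadratic forms and constructs the losses that we need. Section 4 proves the bounds, and section 5 lists what remains open.

## 2 Boosting with a Consistent Loss

Let $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. For a score vector $F\in\mathbb R^K$, put
$$m_y=e^{F_y},\qquad m(B)=\sum_{y\in B}m_y,\qquad p_y(F)=\frac{m_y}{m(\mathcal Y)}.$$
We call $m_y$ the mass of label $y$. Our scores are twice those in condition 4.17 of Murata et al. (2004), which affects none of the ratios below.

**Definition 1 (consistent loss).** *A loss $\ell(F,y)$, continuously differentiable in $F$, is consistent if every $F$ minimizes the function $F'\mapsto\sum_y p_y(F)\ell(F',y)$.*

A *model* $\mathcal Q$ consists of a finitely supported distribution of feature vectors $x$, scores $F_0(x)\in\mathbb R^K$, and weak classifiers $h_t(x)\subset\mathcal Y$, $t=1,\dots,T$. Writing $1_B$ for the indicator vector of $B$, put
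$$F_\alpha(x)=F_0(x)+\sum_{t=1}^T\alpha_t1_{h_t(x)}.$$
Labels follow $p(F_0(x))$, so the true parameter is $\alpha=0$. We require the Fisher information of $\alpha$ to be nonsingular. The coefficients are estimated from
$$\mathbb E\,\nabla_\alpha\ell(F_\alpha(x),y)=0. \tag{2.1}$$
For $T=1$ this is the line search of one boosting step. For $T\ge2$ it is the parallel procedure.

Let $H$ be the derivative of the left side of equation 2.1 at $\alpha=0$; lemma 1 shows that it exists. An outlier has a label $\tilde y$, scores $\tilde F$, and classifier outputs $B_1,\dots,B_T$. Its influence on the estimate is
$$\mathrm{IF}=-H^{-1}\nabla_\alpha\,\ell\Big(\tilde F+\sum_t\alpha_t1_{B_t},\tilde y\Big)\Big|_{\alpha=0}.$$
**Throughout, $\tilde y$, $\tilde F$, and $B_1,\dots,B_T$ are arbitrary.** In other words, the feature space is rich enough for a gross error to produce any of them.

**Definition 2 (sensitivity ratio).** *The gross error sensitivity is $\gamma(\ell,\mathcal Q)=\sup\|\mathrm{IF}\|_1$, the supremum being over outliers, with $\gamma=\infty$ if $H$ is singular. The sensitivity ratio of $\ell$ is*
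$$\rho_T(\ell)=\sup_{\mathcal Q}\frac{\gamma(\ell,\mathcal Q)}{\inf_{\ell'}\gamma(\ell',\mathcal Q)},$$
*where $\mathcal Q$ runs over models with at most $T$ weak classifiers and $\ell'$ over consistent losses.*

The $\ell_1$ norm is the largest resulting change in a log-odds at any feature vector. For $T=1$, the sensitivity of Murata et al. is $\gamma^2$. A loss is most B-robust in every model exactly when its ratio is 1. Table 1 collects the results.

**Table 1: Smallest Sensitivity Ratio in Each Class of Consistent Losses.**

| Class | $T=1$ | Any $T\ge2$ |
|---|---|---|
| Empirical U-losses | $K-1$ | $K-1$ |
| Likelihood | $2$ | $2$ |
| Convex losses | $2-2/K$ ($K$ even) | between $2-2\cdot2^{1-K}$ and $2-2\cdot5^{1-K}$ |
| All losses | $2-2/K$ ($K$ even) | $2-e^{-\Theta(K)}$ |

## 3 Geometrical Structure of Consistent Losses

**3.1 Entropy and Flows.** At a given $F$, write
$$r_{yz}=\frac{\partial\ell(F,y)}{\partial F_z},\qquad r_y(B)=\sum_{z\in B}r_{yz},\qquad a_y=-r_{yy},\qquad w_{yz}=m_yr_{yz}.$$
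For $y\ne z$, we call $r_{yz}$ a rate and $w_{yz}$ a flow. Define
$$L=\sup_{F,y,B}|r_y(B)|,\qquad \mathcal E_F(f)=\sum_{y<z}w_{yz}(f_y-f_z)^2,\qquad \Phi(m)=\sum_ym_y\,\ell(\log m,y).$$
We drop the subscript $F$ when it is clear. The first identity below is the classical representation of a proper score by its entropy (McCarthy, 1956; see also Dawid, Lauritzen, & Parry, 2012; Kanamori & Takenouchi, 2016).

**Lemma 1.** *A consistent loss satisfies*
$$\frac{\partial\Phi}{\partial m_y}=\ell(\log m,y),\qquad w_{yz}=w_{zy},\qquad r_y(\mathcal Y)=0,\qquad \mathcal E\ge0. \tag{3.1}$$
*The matrix $H$ exists, is symmetric, and satisfies*
$$v^\top Hv=\mathbb E_x\frac{\mathcal E_{F_0(x)}\big(\sum_tv_t1_{h_t(x)}\big)}{\sum_ye^{F_0(x)_y}}. \tag{3.2}$$
*If $H$ is nonsingular, then*
$$\gamma(\ell,\mathcal Q)=L\max_{s\in\{\pm1\}^T}s^\top H^{-1}s. \tag{3.3}$$

**Proof.** Consistency gives $\sum_yw_{yz}=0$, and the formula for $\partial\Phi/\partial m_y$ follows. Hence $\Phi$ is twice continuously differentiable, and $w_{yz}=m_ym_z\,\partial^2\Phi/\partial m_y\partial m_z$ is symmetric. Its rows therefore sum to zero, so $\mathcal E(f)=-\sum_{y,z}w_{yz}f_yf_z$. This is nonnegative because $\Phi$, as a minimum of linear functions, is concave.

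By consistency, the left side of equation 2.1 equals
$$\mathbb E_x\sum_y\{p_y(F_0)-p_y(F_\alpha)\}\nabla_\alpha\ell(F_\alpha,y).$$
The first factor is smooth and vanishes at $\alpha=0$, and the second is continuous. Differentiating the first factor and using $\sum_yw_{yz}=0$ gives equation 3.2.

Since $r_y(B^c)=-r_y(B)$, the closed convex hull of the outlier gradients $(r_{\tilde y}(B_t))_t$ is the cube $[-L,L]^T$. Thus $\gamma=L\max_{s,s'}s^\top H^{-1}s'$ over sign vectors. The Cauchy–Schwarz inequality lets us take $s=s'$. ∎

Conversely, a convex, continuously differentiable loss is consistent if it has symmetric flows and is unchanged when a constant is added to all scores. Indeed, these properties give $\sum_yw_{yz}=0$. This criterion covers all the losses that we construct.

**Example 1 (consistent losses).**

*Likelihood.* The normalized U-loss with $U=\exp$ is $-\log p_y(F)$, up to a constant. It has $L=1$ and
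$$\mathcal E(f)=\min_c\sum_ym_y(f_y-c)^2.$$

*Empirical U-loss.* Let $\ell(F,y)=\sum_{z\ne y}U(F_z-F_y)$, with $U$ convex and $u=U'>0$. It is consistent exactly when $u(s)=e^su(-s)$. MadaBoost uses $U_{\rm M}(s)=e^s$ for $s\le0$ and $U_{\rm M}(s)=1+s$ for $s\ge0$. Its flows are $\min(m_y,m_z)$.

*Two-set loss.* Let $B$ and $C$ be disjoint and nonempty. For $y\in B$, put
$$\ell^{B,C}(F,y)=U_{\rm M}\big(\log m(C)-\log m(B)\big)+\log m(B)-F_y.$$
Exchange $B$ and $C$ for $y\in C$, and let the loss vanish for other labels. It is convex, because $U_{\rm M}(t-s)+s$ is convex and nondecreasing in both arguments. For $y\in B$ and $\beta=\min\{1,m(C)/m(B)\}$, the rate to $z\in C$ is $\beta m_z/m(C)$, and the rate to $z\in B\setminus\{y\}$ is $(1-\beta)m_z/m(B)$. Hence the flows are symmetric, $L\le1$, and
$$\mathcal E(1_B-1_C)=4\,\mathcal E(1_B)=4\min\{m(B),m(C)\}.$$

**3.2 Comparison of Quadratic Forms.** Let
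$$\mathcal E^*(f)=\max_Q\sum_{y<z}Q_{yz}(f_y-f_z)^2,$$
where $Q$ runs over symmetric nonnegative arrays with $\sum_{z\ne y}Q_{yz}\le m_y$. These are the flows of reversible Markov chains, and the comparison below is in the spirit of Peskun (1973).

**Lemma 2.** *Let $\ell$ be consistent and $\rho<\infty$.*

*(i) If $0<L<\infty$ and $L\mathcal E^*(f)\le\rho\,\mathcal E(f)$ for all $F$ and $f$, then $\rho_T(\ell)\le\rho$ for every $T$. For $T=1$, it suffices to check indicator vectors $f$.*

*(ii) If $\rho_2(\ell)\le\rho$, then $0<L<\infty$, and for all $F$ and all disjoint nonempty $B,C$,*
$$\mathcal E(1_B-1_C)\ge\frac{4L}{\rho}\min\{m(B),m(C)\}. \tag{3.4}$$
*If only $\rho_1(\ell)\le\rho$, the same holds for $C=B^c$.*

**Proof.** (i) Let $\ell'$ have finite sensitivity in some model. The array $Q_{yz}=\max(w'_{yz},0)/L'$ is admissible, so $\mathcal E'/L'\le\mathcal E^*\le\rho\,\mathcal E/L$. Equation 3.2 gives $H'/L'\preceq\rho H/L$. Invert this relation and apply equation 3.3.

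(ii) The likelihood has finite sensitivity in every model, so $\ell$ does too in the models concerned. Consider a single feature vector with scores $F$ and one classifier with output $B$. This shows that $0<L<\infty$ and $\mathcal E(1_B)>0$. Comparison with $\ell^{B,B^c}$ gives inequality 3.4 for $C=B^c$.

For general $C$, take two feature vectors, both with scores $F$. At the first, which has probability $\varepsilon$, let $(h_1,h_2)=(B,C)$. At the second, let $(h_1,h_2)=(B,B)$. With $v=(1,-1)^\top$,
$$H=\varepsilon A+(1-\varepsilon)\frac{\mathcal E(1_B)}{m(\mathcal Y)}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad v^\top Av=\frac{\mathcal E(1_B-1_C)}{m(\mathcal Y)}.$$
The same formula for the likelihood shows that the Fisher information is nonsingular. Hence $H$ is positive definite and $v^\top Av>0$. As $\varepsilon\to0$,
$$H^{-1}=\frac{vv^\top}{\varepsilon\,v^\top Av}+O(1),\qquad \varepsilon\,\gamma(\ell,\mathcal Q)\to\frac{4L\,m(\mathcal Y)}{\mathcal E(1_B-1_C)}.$$
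This calculation also applies to $\ell^{B,C}$. Taking the ratio proves inequality 3.4. ∎

The leading term of $H^{-1}$ has the same direction for both losses. Part ii, and with it every lower bound below, therefore also holds when influence is measured in any fixed norm or in the Fisher information norm.

For the lower bounds, we divide $\ell$ by $L$ and average it over all permutations of the labels. This preserves consistency, convexity if present, and the linear inequalities 3.4. We obtain a permutation-symmetric consistent loss with
$$|r_y(S)|\le1\ \text{ for all }S\subset\mathcal Y,\qquad \mathcal E(1_B-1_C)\ge\frac4\rho\min\{m(B),m(C)\}. \tag{3.5}$$
We call it the *standard form* of $\ell$.

**3.3 Hinge Losses with Random Margins.** Fix $0<q\le1$. Let $\xi_1,\dots,\xi_K$ be independent, each standard exponential with probability $q$ and equal to $-\infty$ otherwise. Define
$$\ell_q(F,y)=\mathbb E\max\Big\{0,\ \max_{z\ne y}(F_z+\xi_z-F_y)\Big\}.$$
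This is the hinge loss of Crammer and Singer (2001) with random margins and randomly omitted rivals. For $K=2$ and $q=1$, it is the MadaBoost loss. Smoothing a maximum by noise is a standard device (Berthet et al., 2020). Exponential noise also underlies the permute-and-flip mechanism (McKenna & Sheldon, 2020; Ding et al., 2021).

Put $S_y(t)=1-q\min(1,tm_y)$. Let $\tau_y\in(0,\infty]$ be independent with $\Pr(\tau_y>t)=S_y(t)$, and let $\tau=\min_y\tau_y$. Finally, put $\lambda_y(t)=1/(1-qtm_y)$ if $tm_y<1$, and $\lambda_y(t)=0$ otherwise.

**Lemma 3.** *The loss $\ell_q$ is convex and consistent, with $L=1-(1-q)^{K-1}$ and*
$$w_{yz}=q\,m_ym_z\int_0^{1/\max(m_y,m_z)}\prod_{i\ne y,z}S_i(t)\,dt\qquad(y\ne z), \tag{3.6}$$
$$\mathcal E(f)=\mathbb E\min_c\sum_ym_y\lambda_y(\tau)(f_y-c)^2. \tag{3.7}$$

**Proof.** Convexity and shift invariance are clear. Since $\Pr(F_z+\xi_z\le-\log t)=S_z(t)$,
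$$\ell_q(F,y)=\int_0^{1/m_y}\Big(1-\prod_{z\ne y}S_z(t)\Big)\frac{dt}t.$$
Differentiation gives equation 3.6 and $a_y=1-\prod_{z\ne y}S_z(1/m_y)$. These expressions are continuous and the flows are symmetric, so the loss is consistent. The rates are nonnegative, so $L=\sup a_y=1-(1-q)^{K-1}$.

Write $k_y=m_y\lambda_y(t)$ and $S=\prod_yS_y$. Then $w_{yz}=\int qk_yk_zS\,dt$, and $\tau$ has density $qS\sum_yk_y$ on $(0,\infty)$. Equation 3.7 follows from
$$\sum_{y<z}k_yk_z(f_y-f_z)^2=\Big(\sum_yk_y\Big)\min_c\sum_yk_y(f_y-c)^2.\qquad∎$$

For $q=1$, every $\lambda_y(\tau)$ is at least 1 almost surely. Thus this loss is at least as B-robust as the likelihood in every model.

## 4 Robustness of Consistent Losses

All statements in this section use the outliers and the norm of section 2.

**4.1 U-Losses and the Likelihood.** We begin with the losses already available in U-Boost.

**Theorem 1.** *For every $T$, the likelihood has $\rho_T=2$. Every consistent empirical U-loss has $\rho_T\ge K-1$, with equality for MadaBoost.*

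**Proof.** The inequality $(f_y-f_z)^2\le2(f_y-c)^2+2(f_z-c)^2$ gives $\mathcal E^*\le2\mathcal E$ for the likelihood. If $m(B)=m(B^c)$, then $\mathcal E(1_B-1_{B^c})=2m(B)$. The two parts of lemma 2 give $\rho_T=2$.

An empirical U-loss has $L=(K-1)\sup u$, which we may assume finite. Then $u(-s)=e^{-s}u(s)\to0$ as $s\to\infty$. Give labels 1 and 2 score 0, send all other scores to $-\infty$, and take $B=\{1\}$ and $C=B^c$. Inequality 3.4 yields $u(0)\ge L/\rho$, so $\rho\ge K-1$. MadaBoost has $L=K-1$ and $w_{yz}=\min(m_y,m_z)\ge Q_{yz}$, so lemma 2(i) gives equality. ∎

For $K=2$, this recovers the optimality of MadaBoost, now among all consistent losses and for every $T$. For $K\ge4$, every empirical U-loss has a worse ratio than the likelihood.

**4.2 One Weak Classifier.** Outside the empirical U-losses, a gain of order $1/K$ is available.

**Theorem 2.** *For even $K$, the minimum of $\rho_1$ over consistent losses is $2-2/K$, attained by $\ell_q$ with $q=1$. For odd $K$, the infimum lies between $2-2/(K-1)$ and $2-2/(K+1)$.*

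**Proof.** Let $K'$ be the largest even integer not exceeding $K$, and pass to the standard form. Give $K'$ labels score 0 and the remaining label, if any, score $-s$. Let $B$ contain half of the tied labels. The rates between tied labels are equal, so each is at most $1/(K'-1)$. By inequalities 3.5 with $C=B^c$,
$$\frac{K'}{2\rho}\le\mathcal E(1_B)\le\frac{K'^2}{4(K'-1)}+e^{-s}.$$
Letting $s\to\infty$ gives $\rho\ge2-2/K'$.

Now let $q=1$ and $C=B^c$. We may assume $1\le j=|B|\le l=|C|$. Put $\mu=\min\{m(B),m(C)\}$, so that $\mathcal E^*(1_B)\le\mu$. Let $\varphi_B$ be the density of $\tau_B=\min_{y\in B}\tau_y$, and similarly for $C$. These densities are nonincreasing, and equation 3.6 gives
$$\mathcal E(1_B)=\int\varphi_B\varphi_C\,dt=\mathbb E\,\varphi_C(\tau_B).$$
The arithmetic-geometric mean inequality gives $\Pr(\tau_B>t)\le(1-t\mu/j)_+^j$. Replacing the law of $\tau_B$ by this stochastically larger law can only decrease the integral. The new density is also nonincreasing, so we may next do the same for $C$. Thus
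$$\mathcal E(1_B)\ge\mu J,\qquad J=\int_0^j(1-t/j)^{j-1}(1-t/l)^{l-1}\,dt.$$

Let $\bar t$ be the mean of $t$ under the density proportional to this integrand. Integrating the derivative of $(1-t/j)^j(1-t/l)^l$ gives
$$\frac1J=2-\frac{K\bar t}{jl}.$$
The ratio of the integrand to $(1-t/j)^{2j-1-j/l}$ is $\{(1-t/l)^l/(1-t/j)^j\}^{(l-1)/l}$, which is nondecreasing. Hence $\bar t$ is at least the mean under the latter weight, namely $j/(2j+1-j/l)$. With $d=l-j$, we obtain
$$\frac1J\le2-\frac{K}{2jl+d}=2-\frac{2K}{K^2-d^2+2d}.$$
This is at most $2-2/K$ unless $d=1$, which requires odd $K$. For $d=1$, it is at most $2-2/(K+1)$. Lemma 2(i) completes the proof. ∎

**4.3 Parallel Procedure with a Convex Loss.** With two classifiers, the least well determined direction of $\alpha$ may compare two improbable labels. Each label ranked above them then at least halves the available gain.

**Theorem 3.** *Every convex consistent loss has $\rho_2\ge2-2\cdot2^{1-K}$. The convex loss $\ell_{4/5}$ has $\rho_T\le2-2\cdot5^{1-K}$ for every $T$.*

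**Proof.** Pass to the standard form. For $z\notin B$, convexity makes $r_z(B)$ nondecreasing along $F+t1_B$. Its limit as $t\to\infty$ is $\lim\ell(F+t1_B,z)/t$. Because the loss is Lipschitz and symmetric, this limit depends only on $j=|B|$. Call it $\Theta_j$. Then $r_z(B)\le\Theta_{|B|}$ at every $F$, and we have $\Theta_0=0$ and $\Theta_{K-1}\le1$.

For $0\le j\le K-2$, give a set $B$ of $j$ labels score $t$, two other labels $y,z$ score 0, and the rest score $-s$. By symmetry, $\mathcal E(1_{\{y\}}-1_{\{z\}})=2(a_z+r_{zy})$, so
$$a_z+r_{zy}\ge2/\rho. \tag{4.1}$$
For a label $i$ of score $-s$, we have $|r_{zi}|=e^{-s}|r_{iz}|\le e^{-s}$. Consequently,
$$2/\rho\le2r_z(B\cup\{y\})-r_z(B)+Ke^{-s}.$$
Letting $t\to\infty$ and then $s\to\infty$ gives $2/\rho\le2\Theta_{j+1}-\Theta_j$, that is,
$$2/\rho-\Theta_{j+1}\le\tfrac12(2/\rho-\Theta_j).$$
Iteration yields $2/\rho-1\le2^{1-K}\cdot2/\rho$, which is the lower bound.

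For the upper bound, fix an admissible $Q$, and evaluate each $\lambda_y$ at $\tau$. For every $c$,
$$\sum_ym_y\lambda_y(f_y-c)^2\ge\sum_{y<z}Q_{yz}\{\lambda_y(f_y-c)^2+\lambda_z(f_z-c)^2\}\ge\sum_{y<z}Q_{yz}\frac{\lambda_y\lambda_z}{\lambda_y+\lambda_z}(f_y-f_z)^2,$$
where $0/0=0$. Consider a pair with $m_y\ge m_z$. On the event $\tau m_y<1$, the last fraction is at least $1/(2-q\tau m_y)$.

Condition on $\tau'=\min_{i\ne y}\tau_i$. If $\tau'm_y<1$, the fraction is always at least $1/2$. Otherwise, for $q=4/5$, its conditional expectation is at least
$$\int_0^{1/m_y}\frac{qm_y\,dt}{2-qtm_y}=\log\frac2{2-q}=\log\frac53>\frac12.$$
Equation 3.7 therefore gives $\mathcal E\ge\mathcal E^*/2$. Since $L=1-5^{1-K}$, lemma 2(i) applies. ∎

**4.4 Parallel Procedure with an Arbitrary Loss.** The preceding proof used convexity to carry information away from tied scores. A nonconvex loss can have large rates near ties and small rates elsewhere, so that argument fails. Nevertheless, the gain remains exponentially small.

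**Theorem 4.** *For $K\ge3$, every consistent loss satisfies*
$$\rho_2(\ell)\ge2-\min\Big\{\frac1{K-1},\ 48K^2\,2^{-K/477}\Big\}.$$
*Together with theorem 3, this gives $\inf_\ell\rho_T(\ell)=2-e^{-\Theta(K)}$ as $K\to\infty$, uniformly in $T\ge2$.*

The idea is to replace ties by binary expansions. A geometric ladder of labels can nearly balance a label of any mass in a wide range, so inequalities 3.5 apply along entire paths. Raising the ladder by one rung has the same end result as inserting one label. The entropy $\Phi$ shows that the order of insertions is immaterial. These facts let us halve an oscillation repeatedly, using a bounded number of labels each time.

**Proof.** Put $\rho=\rho_2(\ell)$ and $\kappa=2-\rho$. We may assume $0<\kappa\le1$. Pass to the standard form.

For the first bound, give label 1 mass $K-1$ and all other labels mass 1. Let $y,z\ne1$ be distinct. Inequalities 3.5 with $C=\{1\}$ and $B=C^c$ give $r_{z1}\ge1/\rho$. Also $a_z=r_{z1}+(K-2)r_{zy}\le1$. Inequality 4.1 used only symmetry and the tie between $y$ and $z$, so
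$$\frac2\rho\le1+\frac{1-1/\rho}{K-2}.$$
This is $\kappa\le1/(K-1)$.

The second bound is trivial for $K<911$. Otherwise let $N=\lfloor(K-434)/477\rfloor\ge1$. Since $N\ge K/477-2$, it suffices to prove
$$\kappa\le12K^22^{-N}. \tag{4.2}$$
We may assume $\kappa\ge2^{-N}$.

*Step 1: Balancing one label.* Suppose that $z\notin R$ and that $R$ contains four disjoint sets $C_1,\dots,C_4$ with
$$(1-\kappa/4)\,m_z\le m(C_i)\le m_z. \tag{4.3}$$
We claim that
$$a_z+r_z(R)\ge1+\kappa. \tag{4.4}$$
For $C=C_i$, expansion of the form gives
$$\mathcal E(1_{\{z\}}-1_C)=m_za_z+2m_zr_z(C)+\sum_{y\in C}m_yr_y(C^c).$$
By inequalities 3.5, the last sum is at most $m(C)$ and the left side is at least $4m(C)/\rho$. Since $4/\rho-1\ge1+\kappa$,
$$a_z+2r_z(C_i)\ge(1+\kappa)(1-\kappa/4)\ge1+\kappa/2.$$
Summing over $i$, with $C'=\bigcup_iC_i$, gives $2a_z+r_z(C')\ge2+\kappa$. The bound $|r_z(S)|\le1$ for $S=(R\setminus C')\cup\{z\}$ gives $r_z(R\setminus C')-a_z\ge-1$. Adding these two inequalities proves the claim.

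*Step 2: Raising a ladder.* Set
$$\sigma=\tfrac14\log2,\qquad b=52,\qquad M=8b+1=417,\qquad n=60N+16.$$
For $0\le k\le N$, let $c_k=-kb\sigma$, so that $e^{c_k}=\theta^k$ with $\theta=2^{-13}$. Let $\mathcal N$ be the set of vectors $\nu=(\nu_0,\dots,\nu_N)$ with entries in $\{0,\dots,M\}$, and let $e_k$ denote the unit vectors.

To each $\nu\in\mathcal N$ we attach the following $K-1$ scores:

- one at each of $0,-\sigma,\dots,-(n-1)\sigma$, forming the ladder;
- $\nu_k$ further scores at $c_k$, for each $k$;
- all remaining scores at the floor $-n\sigma$.

This is possible because $n+M(N+1)\le K-1$. Give the last label $z$ a score $t\in[-n\sigma,0]$, call the resulting score vector $F$, and define
$$V(t,\nu)=\ell(F,z)-\ell(0,z)+(1+\kappa)t.$$
By symmetry, it does not matter which labels carry which of the other scores. Inequalities 3.5 imply $|\ell(F,z)-\ell(0,z)|\le\max_yF_y-\min_yF_y$ and $a_z\le1$. Hence
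$$|V|\le3n\sigma\le K,\qquad \partial V/\partial t\ge\kappa. \tag{4.5}$$

We claim that, if $\nu,\nu+e_k\in\mathcal N$ and $-56N\sigma\le t\le c_k$, then
$$V(t-\sigma,\nu+e_k)\ge V(t,\nu). \tag{4.6}$$
Let $R$ consist of the ladder labels strictly below $c_k$ and one label from the floor. Such a label exists because $\nu+e_k\in\mathcal N$. Raise all scores in $R$ by $s$ and lower the score of $z$ by $s$, as $s$ runs from 0 to $\sigma$. At the end, the ladder is restored, the floor has lost one label, and $c_k$ has gained one. So the path joins the two configurations in inequality 4.6.

Along the path, the derivative of $\ell(F,z)+(1+\kappa)F_z$ is $a_z+r_z(R)-1-\kappa$. By step 1, it is enough to verify condition 4.3 at every $s$.

Taking every fourth label splits $R$ into four sequences whose masses decrease by a factor of exactly 2. In each sequence, the largest mass $\mu$ is at least $e^{c_k-4\sigma}\ge m_z/2$. The smallest mass $\mu'$ satisfies
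$$\mu'/m_z\le e^{-(n-4)\sigma+(56N+1)\sigma}\le2^{-N-2}\le\kappa/4.$$
The subset sums of the sequence are all the multiples of $\mu'$ from 0 to $2\mu-\mu'$. One of them lies in $[m_z-\mu',m_z]$. This proves condition 4.3 and hence inequality 4.6.

*Step 3: Exchanging two insertions.* Define
$$W_k(\nu)=\int_0^{4N\sigma}e^{-s}\,V(c_k-s,\nu)\,ds,\qquad \zeta=4K2^{-N}.$$
Whenever all indices lie in $\{0,\dots,N\}$ and all arguments lie in $\mathcal N$, we have
$$W_k(\nu)-W_{k+1}(\nu)\ge4\kappa, \tag{4.7}$$
$$W_j(\nu+e_k)\ge W_j(\nu)\qquad(k\le j), \tag{4.8}$$
$$W_{j+1}(\nu+be_k)\ge W_j(\nu)\qquad(k\le j), \tag{4.9}$$
$$W_k(\nu+e_j)-W_k(\nu)\le\theta^{j-k}\{W_j(\nu+e_k)-W_j(\nu)\}+\zeta\qquad(k<j). \tag{4.10}$$
The first follows from inequalities 4.5, since $b\sigma(1-2^{-N})\ge4$. The second follows from inequality 4.6 and monotonicity in $t$. The third follows from $b$ applications of inequality 4.6. These applications are permitted because $c_N-4N\sigma=-56N\sigma$.

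For the fourth, consider the symmetric function
$$\psi(m)=\Phi(m)+\sum_y\{(1+\kappa)(m_y\log m_y-m_y)-\ell(0,y)m_y\}.$$
By equation 3.1, its derivative in $m_z$ is $V$. Let $\Psi(\nu)$ be its value at the scores attached to $\nu$, with $z$ on the floor. Moving $z$ from the floor to $c_k$ gives
$$\Psi(\nu+e_k)-\Psi(\nu)=\int_{-n\sigma}^{c_k}e^tV(t,\nu)\,dt=\theta^k\{W_k(\nu)+\eta\},\qquad|\eta|\le K2^{-N}.$$
Now evaluate $\Psi(\nu+e_k+e_j)-\Psi(\nu+e_k)-\Psi(\nu+e_j)+\Psi(\nu)$ by this formula, once with $k$ and once with $j$. Dividing by $\theta^k$ gives inequality 4.10.

*Step 4: Halving the oscillation.* Suppose that $\nu_i=0$ for $i\ge k$. Let $\mathcal N_k(\nu)$ consist of the vectors in $\mathcal N$ that agree with $\nu$ in all coordinates below $k$. Put
$$A_k(\nu)=\max_{\omega\in\mathcal N_k(\nu)}W_k(\omega),\qquad \delta_k(\nu)=\sum_{j=k}^N2^{k-j}\{A_k(\nu)-W_j(\nu)\}.$$
By inequality 4.7, $W_j\le A_k(\nu)$ on $\mathcal N_k(\nu)$ for all $j\ge k$.

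Fix $k<N$, and abbreviate $g_j=A_k(\nu)-W_j(\nu)\ge0$ and $\delta=\delta_k(\nu)$. Let $\nu^l=\nu+lbe_k$ for $0\le l\le8$. We show that some $l$ satisfies
$$\delta_{k+1}(\nu^l)\le\tfrac12\delta+2MN\zeta. \tag{4.11}$$

Any vector in $\mathcal N_{k+1}(\nu^l)$ is reached from $\nu^l$ by adding unit vectors $e_j$, $j>k$, in nondecreasing order of $j$. Let $\omega$ be the current vector when $e_j$ is added. Inequality 4.8 gives $W_j(\omega)\ge W_j(\nu)$. Also $\omega+e_k\in\mathcal N_k(\nu)$, because $8b+1=M$. By inequality 4.10, the addition increases $W_k$ by at most $\theta^{j-k}g_j+\zeta$. Each $e_j$ is added at most $M$ times, and $\theta^{j-k}\le2\theta\cdot2^{k-j}$. Using $W_{k+1}\le W_k$, we conclude that
$$A_{k+1}(\nu^l)-W_k(\nu^l)\le2M\theta\delta+MN\zeta. \tag{4.12}$$

Next, for $k\le i<N$ and $l\ge1$, put $D_i^l=W_i(\nu^l)-W_{i+1}(\nu^l)\ge0$. Inequality 4.9 gives $D_i^l\le W_i(\nu^l)-W_i(\nu^{l-1})$. This telescopes to $\sum_{l=1}^8D_i^l\le g_i$. Therefore some $l$ has
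$$\sum_{i=k}^{N-1}2^{k-i}D_i^l\le\delta/8.$$
For this $l$, inequality 4.12 yields
$$\begin{aligned}\delta_{k+1}(\nu^l)&=\sum_{j=k+1}^N2^{k+1-j}\Big\{A_{k+1}(\nu^l)-W_k(\nu^l)+\sum_{i=k}^{j-1}D_i^l\Big\}\\&\le4M\theta\delta+2MN\zeta+\delta/4.\end{aligned}$$
Since $4M\theta=1668/8192<1/4$, inequality 4.11 follows.

Start from $\nu=0$, where $\delta_0\le4K$, and apply inequality 4.11 a total of $N-1$ times. We obtain a vector $\nu$ with
$$\delta_{N-1}(\nu)\le8K2^{-N}+4MN\zeta\le24K^22^{-N},$$
where we used $MN\le K$. On the other hand, inequality 4.7 gives
$$\delta_{N-1}(\nu)\ge\tfrac12\{W_{N-1}(\nu)-W_N(\nu)\}\ge2\kappa.$$
This proves inequality 4.2. ∎

**4.5 Illustrative Examples.** Table 2 evaluates theorems 1 through 3. With ten labels, the best loss improves the worst-case ratio of the likelihood by 10% in a single boosting step. Once two weak classifiers are fitted jointly, no convex loss improves it by as much as 0.2%.

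**Table 2: Sensitivity Ratios.**

| $K$ | MadaBoost | Likelihood | Best loss, $T=1$ | Any convex loss, $T\ge2$ |
|---|---|---|---|---|
| 2 | 1 | 2 | 1 | $\ge1$ |
| 4 | 3 | 2 | 1.5 | $\ge1.75$ |
| 10 | 9 | 2 | 1.8 | $\ge1.996$ |
| 20 | 19 | 2 | 1.9 | $\ge1.999996$ |

The models behind all the lower bounds are small. By the proof of lemma 2, each has at most two regular feature vectors and two weak classifiers, and the competing loss is convex.

## 5 Conclusion

In the setting of section 2, a loss that is most B-robust in every logistic model, for every number of weak classifiers, exists only for two labels. With more labels, the worst-case gain over the likelihood is of order $1/K$ for one weak classifier and $e^{-\Theta(K)}$ for two or more. Giving up convexity changes neither order.

The base of the exponential remains open. For convex losses it lies between 2 and 5. The constants in theorem 4 were not optimized, and its exponential term improves on its first term only when $K$ is in the tens of thousands. We have also not found the exact value in theorem 2 for odd $K$.

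Our upper bounds rely on unrestricted outliers and, for $T\ge2$, on the $\ell_1$ norm. Restricted outliers and finite amounts of contamination would require further analysis.
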